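# A Stronger Lower Bound for Parallel Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of $Q$ parallel queries are needed to minimize a submodular function over $n$ elements. Balkanski and Singer [BS20] proved that $\Omega(\log n/\log\log n)$ rounds are necessary when $Q$ is polynomial. The strongest bound in the literature is $n/(2\log_2 Q)$, due to Chakrabarty, Graur, Jiang, and Sidford [CGJS22]. It hides the minimizer behind layers that are each too large to guess, and an argument of this kind cannot exceed $n/\log_2 Q$ rounds.

We pass this barrier and show that $(2-o(1))\,n/\log_2 Q$ rounds are necessary. With a constant fraction fewer rounds, the success probability is $2^{-\Omega(n)}$. The bound also holds for quantum algorithms, and already for $s$–$t$ cut functions of undirected hypergraphs. In our construction each layer is easy to guess, but a guess saves a round only if it is right on two consecutive layers.

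# 1 Introduction

This paper concerns the parallel complexity of minimizing a submodular function $f:2^N\to\mathbb R$ over $n$ elements, given by a value oracle. Sequentially, $\mathcal O(n^2\log n)$ queries suffice [Jia21], even in strongly polynomial time [EN26]. In parallel, the standard measure is *adaptivity*: the number of rounds of queries, where the queries of a round may depend only on earlier answers. The best known upper bound with polynomially many queries is $\mathcal O(n\log n)$ rounds [Jia21]. All logarithms are in base 2.

## 1.1 Earlier lower bounds: hidden partitions and hidden layers

Balkanski and Singer [BS20] showed that $\mathrm{poly}(n)$ queries in $\frac{\log(n/4096)}{4\log\log n}$ rounds find a minimizer with probability at most $e^{-\Omega(\sqrt n\log^{-3}n)}$. Their functions depend on a hidden partition, of which each round reveals one part. Chakrabarty, Chen, and Khanna [CCK21] raised the number of rounds to $\Omega((n/\log Q)^{1/3})$, for $Q$ queries per round and success probability $2/3$.

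Chakrabarty, Graur, Jiang, and Sidford [CGJS22, Theorem 1.2] then proved that for $Q=n^C$, with a constant $C\ge2$, a randomized algorithm needs $n/(2\log Q)$ rounds with high probability. They split $N$ into layers, and a query reveals nothing about later layers unless it agrees with the minimizer on the current one.

Their constant $1/2$ can be improved by shrinking the layers. However, $Q$ random queries guess any layer with noticeably fewer than $\log Q$ elements. An argument that requires each layer to be hard to guess therefore stops at $(1+o(1))\,n/\log Q$ rounds.

## 1.2 Main result: a lower bound beyond the guessing barrier

**Theorem 1.** *Fix $\beta\in[1,2)$, and let $Q=Q(n)$ satisfy $Q\to\infty$ and $\log Q=o(n)$. For every randomized or quantum algorithm with at most $\beta n/\log Q$ rounds of at most $Q$ queries each, there is a submodular function that it minimizes with probability at most*
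$$2^{-\left((\sqrt2-\sqrt\beta)^2-o(1)\right)n}.$$
*This function can be taken to be the $s$–$t$ cut function of an undirected hypergraph with non-negative integer weights.*

The theorem strengthens the main theorem of [BS20] and the parallel lower bound of [CGJS22] in four respects.

- **Rounds and queries.** The number of rounds is asymptotically four times that of [CGJS22] and twice the guessing barrier. Equivalently, $r$ rounds require $2^{(2-o(1))n/r}$ queries in place of $2^{n/(2r)}$.
- **Success probability.** The bound $2^{-\Omega(n)}$ is optimal up to the constant in the exponent, since a random set is a minimizer with probability at least $2^{-n}$.
- **Algorithms.** Queries may be made in superposition.
- **Functions.** The hard instances are cut functions. They have exponentially many hyperedges and values of $\mathcal O(n^2)$ bits.

The gain in rounds is a constant factor. For polynomial $Q$ the order of growth is still $n/\log n$, and we do not close the gap to the $\mathcal O(n\log n)$ upper bound.

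## 1.3 Organization of the paper

Sections 1.4 to 1.6 contain further related work, definitions, and an overview. Section 2 introduces the layers and proves a query lower bound for each number of rounds. Section 3 proves Theorem 1 and shows that the constant 2 is tight for our functions.

## 1.4 Further related work

For integer values in $[-M,M]$, there is an algorithm with $\tilde{\mathcal O}(n^{1/3}M^{2/3})$ rounds and $\mathrm{poly}(n,M)$ queries [CGJS23]. The lower bound of [CCK21] holds for $M=n$, whereas ours, like that of [CGJS22], uses exponentially large values. For $s$–$t$ cuts in graphs, $r$ rounds require $\tilde\Omega(n^2/r^5)$ queries [ACK19], but one round of $\mathcal O(n^2)$ queries determines the whole function.

Our treatment of quantum algorithms is a variant of the hybrid argument of [BBBV97]. That argument was applied to progressively revealed convex functions in [GKNS21].

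## 1.5 Preliminaries

**Submodularity.** A function $f$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$.

**Cut functions.** Consider a hypergraph on $N\cup\{s,t\}$ with non-negative weights. Its *$s$–$t$ cut function* maps $S\subseteq N$ to the total weight of the hyperedges that meet both $S\cup\{s\}$ and its complement. Such functions are submodular.

**Adaptivity.** An algorithm is *$r$-adaptive* if it makes at most $r$ rounds of queries and then outputs a set, which it need not have queried.

A quantum algorithm with $Q$ queries per round acts on basis states $|S_1,y_1,\dots,S_Q,y_Q,w\rangle$, where $w$ is a workspace. The oracle adds $f(S_j)$ to $y_j$ for every $j$, modulo an integer larger than all function values. An $r$-adaptive algorithm interleaves $r$ oracle calls with fixed unitaries $U_0,\dots,U_r$, and then measures an output set. Deterministic algorithms are a special case.

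## 1.6 Technical overview

We follow [BS20] in hiding a random partition and revealing one part per round. Two ingredients come from [CGJS22]: layers at geometrically decreasing scales, and a term monotone in the size of the query that restores submodularity.

The new ingredient is that the layers are *one-sided and alternating*. A minimizer contains every odd layer and avoids every even layer. For such layers, the value of a query can depend only on its size and on the index of the first layer it violates. It does not reveal how that layer is violated.

Suppose the algorithm knows the first $t$ layers. It can learn layer $t+1$ by querying very large or very small sets. To learn about layer $t+2$ in the same round, it needs a set that contains one of these two layers and avoids the other. For layers of size $k$ this takes about $4^k$ queries, so $k\approx\frac12\log Q$ suffices. Each layer thus serves as an obstacle in two consecutive rounds.

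To obtain an exponentially small success probability, we charge the algorithm for every layer it skips and sum over all patterns of skips. To obtain cut functions, we let the values depend exponentially on the size of the query, which makes all hyperedge weights non-negative.

# 2 Warm-up: A Bound for Each Number of Rounds

In this section we consider classical algorithms and count their total number of queries. The tools of Section 2.2 are used again for the main result.

## 2.1 The construction

Let $P=(P_1,\dots,P_L)$ be a uniformly random sequence of disjoint non-empty subsets of $N$ with prescribed sizes. We call them *layers*. They need not cover $N$.

**Definition 1.** *A set $S$ passes an odd layer $i$ if $P_i\subseteq S$, and passes an even layer $i$ if $P_i\cap S=\emptyset$. Its depth $d(S)\in\{0,\dots,L\}$ is the largest $d$ such that $S$ passes layers $1,\dots,d$.*

**Definition 2.** *A layered family consists of the functions $f^P(S)=F(d(S),|S|)$. Here $F$ takes non-negative integer values and does not depend on $P$, and $F(L,\cdot)$ is a constant smaller than $F(d,x)$ for all $d<L$ and all $x$.*

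The minimizers of $f^P$ are exactly the sets of depth $L$.

**Definition of the function $f^P$.** In this section we take
$$F(d,x)=\begin{cases}(n+1)^{L-d}\,(1+x)&\text{if $d<L$ is even,}\\ (n+1)^{L-d}\,(1+n-x)&\text{if $d<L$ is odd,}\\ 0&\text{if } d=L.\end{cases}\tag{1}$$

**Explanation for the function $f^P$.** If the first violated layer is odd, adding an element without completing that layer costs at least as much as any deeper set is worth. This masks the deeper layers while keeping marginal contributions diminishing. For an even layer, the same holds for removing an element.

## 2.2 Truncation and guessing

For any layered family and $0\le t\le L$, define the *truncation*
$$f^P_t(S)=F(\min\{d(S),t\},|S|).$$
It depends only on $P_1,\dots,P_t$, and it agrees with $f^P$ on sets of depth at most $t$.

**Lemma 1.** *Let $0\le t<t'\le L$. Let $a$ and $b$ be the total sizes of the odd and the even layers among $t+1,\dots,t'$. Conditioned on $P_1,\dots,P_t$, every fixed set $S$ satisfies*
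$$\Pr[d(S)\ge t']\le\binom{a+b}{a}^{-1}.$$

*Proof.* Condition also on $Z=P_{t+1}\cup\dots\cup P_{t'}$. The union $A$ of the odd layers among these is a uniformly random $a$-element subset of $Z$. If $d(S)\ge t'$, then $A=S\cap Z$. ∎

## 2.3 The analysis of the construction

**The function $f^P$ is submodular.**

**Lemma 2.** *The functions defined by (1) are submodular.*

*Proof.* It suffices to consider incomparable sets $S,T$. Assume $d:=d(T)\le d(S)$. Both $S\cup T$ and $S\cap T$ pass the first $d$ layers, so if $d=L$ all four values are zero.

Suppose $d<L$ is even. Put $w=(n+1)^{L-d}$ and $u(X)=w(1+|X|)$. Then $f^P=u$ on sets of depth $d$, and $0\le f^P\le w\le u$ on deeper sets. Since $P_{d+1}\not\subseteq T$, the set $S\cap T$ has depth $d$.

If $d(S)=d$, then
$$f^P(S)+f^P(T)=u(S\cup T)+u(S\cap T)\ge f^P(S\cup T)+f^P(S\cap T).$$
If $d(S)>d$, then $d(S\cup T)>d$. Since $T\not\subseteq S$,
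$$f^P(S\cup T)-f^P(S)\le w\le u(T)-u(S\cap T)=f^P(T)-f^P(S\cap T).$$
For odd $d$, use $u(X)=w(1+n-|X|)$ and exchange unions with intersections. ∎

**Each round reveals at most one layer.**

**Theorem 2.** *Let $1\le r\le n-2$ and $k=\lfloor (n-1)/(r+1)\rfloor$. For every randomized $r$-adaptive algorithm with at most $q$ queries in total, there is a submodular function that it minimizes with probability at most*
$$q\binom{2k}{k}^{-1}+\frac1{k+1}.$$

*Proof.* Use (1) with $r+1$ layers of size $k$ followed by one layer of size 1. Fix the coins of the algorithm. Consider the run in which round $t$ is answered by $f^P_t$, and stop this run if it would exceed $q$ queries.

The queries of round $t$ in this run are determined by $P_1,\dots,P_{t-1}$. An answer can differ from the true one only if the query has depth at least $t+1$. By Lemma 1, this has conditional probability at most $\binom{2k}{k}^{-1}$ per query. The run therefore differs from the true run with probability at most $q\binom{2k}{k}^{-1}$.

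Its output is determined by $P_1,\dots,P_r$. By Lemma 1, the output has depth $r+2$ with probability at most $1/(k+1)$. Averaging over the coins and $P$ gives one function with the stated bound, and it is submodular by Lemma 2. ∎

For every fixed $r$, constant success probability thus requires $\Omega(2^{2n/(r+1)}/\sqrt n)$ queries. For $r=1$ this matches exhaustive search up to a factor $\mathcal O(\sqrt n)$.

# 3 Main Result

We define the hard functions in Section 3.1. Sections 3.2 and 3.3 bound the success probability of a quantum algorithm on any layered family. Section 3.4 shows that our functions are cut functions, and Section 3.5 combines these results.

## 3.1 The construction

We use $L=\lfloor n/k\rfloor$ layers, each of size $k$. Put
$$\rho=\frac{4(2k+1)\,Q}{4^k}.$$
The value of $k$ is chosen in Section 3.5 so that
$$k\le\tfrac34\log Q\qquad\text{and}\qquad\rho\le1.\tag{2}$$

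**Definition of the function $f^P$.** With $W=6^{n+1}$, let $f^P(S)=F(d(S),|S|)$ for
$$F(d,x)=\begin{cases}W^{L-d-1}\,(3^{n+1}-3^{n-x})&\text{if $d<L$ is even,}\\ W^{L-d-1}\,(3^{n+1}-3^{x})&\text{if $d<L$ is odd,}\\ 0&\text{if } d=L.\end{cases}\tag{3}$$

**Explanation for the function $f^P$.** This is again a layered family, and it is monotone in $x$ in the same directions as (1). The powers of 3 are needed only for the hyperedge weights. The number $\rho$ is the price, in probability, of skipping one layer.

## 3.2 Indistinguishability

We first show that advancing by $z$ layers in a single round costs $\rho^{z-1}$.

**Lemma 3.** *Assume (2). Let $z\ge2$ and $t+z\le L$. Conditioned on $P_1,\dots,P_t$, every fixed set $S$ satisfies*
$$4Q\cdot\Pr[d(S)\ge t+z]\le\rho^{z-1}.$$

*Proof.* Let $H$ be the binary entropy function. We use the standard inequalities $\binom ma\ge 2^{mH(a/m)}/(m+1)$ and $H(p)\ge4p(1-p)$.

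The quantity $zH(\lfloor z/2\rfloor/z)$ equals $z$ for even $z$, and is at least $z-1/z$ for odd $z$. In both cases it is at least $2+\frac23(z-2)$. Lemma 1 then gives
$$\Pr[d(S)\ge t+z]\le\binom{zk}{\lfloor z/2\rfloor k}^{-1}\le(zk+1)\,4^{-k}\,\big(2^{-2k/3}\big)^{z-2}.$$
Since $k\le\frac34\log Q$, we have $2^{-2k/3}\le Q4^{-k}$. Also $zk+1\le(2k+1)^{z-1}$. Hence
$$4Q\cdot\Pr[d(S)\ge t+z]\le4\big((2k+1)Q4^{-k}\big)^{z-1}\le\rho^{z-1}.\qquad∎$$

Let $O_t$ be the oracle for one round of $Q$ queries to $f^P_t$, so that $O_L$ is the true oracle. For $0\le t\le L$, write $t^+=\min\{t+1,L\}$ and define
$$D_{t,t'}=\begin{cases}O_{t'}&\text{if } t'=t^+,\\ O_{t'}-O_{t'-1}&\text{if } t^+<t'\le L.\end{cases}$$
The operator $D_{t,t'}$ depends only on $P_1,\dots,P_{t'}$. By telescoping, for every $t$,
$$O_L=\sum_{t'=t^+}^{L}D_{t,t'}.\tag{4}$$

**Lemma 4.** *Assume (2). Let $\phi$ be a vector, not necessarily of unit norm, that depends only on $P_1,\dots,P_t$. For $t^+\le t'\le L$,*
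$$\mathbb E\|D_{t,t'}\phi\|^2\le\rho^{\,t'-t-1}\,\mathbb E\|\phi\|^2.$$

*Proof.* If $t'=t^+$, the operator is unitary and $\rho^{t'-t-1}\ge1$.

Otherwise $t'\ge t+2$. Let $\Pi$ project onto the basis states in which some query $S_j$ has depth at least $t'$. The unitaries $O_{t'}$ and $O_{t'-1}$ agree on all other basis states. So $D_{t,t'}=D_{t,t'}\Pi$, and $\|D_{t,t'}\phi\|\le2\|\Pi\phi\|$.

Condition on $P_1,\dots,P_t$, which fixes $\phi$. By Lemma 3 and a union bound over its $Q$ queries, each basis state lies in the range of $\Pi$ with probability at most $\rho^{t'-t-1}/4$. The conditional expectation of $\|\Pi\phi\|^2$ is therefore at most $\rho^{t'-t-1}\|\phi\|^2/4$. ∎

## 3.3 Indistinguishability implies a small success probability

**Lemma 5.** *Assume (2). On a random member of a layered family with $L$ layers of size $k$, an $r$-adaptive quantum algorithm with $Q$ queries per round outputs a minimizer with probability at most $4^L\rho^{L-r-1}$.*

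*Proof.* Call $\tau=(t_0,\dots,t_r)$ a *path* if $t_0=0$ and $t_{j-1}^+\le t_j\le L$ for all $j\ge1$. A path increases strictly until it reaches $L$ and is constant afterwards. It is thus determined by its set of values, and there are at most $2^L$ paths.

For a path $\tau$, define
$$\phi^\tau_0=U_0|0\rangle,\qquad\phi^\tau_j=U_jD_{t_{j-1},t_j}\,\phi^\tau_{j-1}.$$
Expanding the oracle calls one after another by (4) shows that the final state of the algorithm is $\sum_\tau\phi^\tau_r$.

By induction, $\phi^\tau_j$ depends only on $P_1,\dots,P_{t_j}$. Applying Lemma 4 in each round gives
$$\mathbb E\|\phi^\tau_r\|^2\le\prod_{j=1}^r\rho^{\,t_j-t_{j-1}-1}=\rho^{\,t_r-r}.$$

Let $\Pi^*$ project onto the basis states whose output set has depth $L$. Then
$$\mathbb E\|\Pi^*\phi^\tau_r\|^2\le\rho^{\,L-t_r-1}\,\mathbb E\|\phi^\tau_r\|^2\le\rho^{\,L-r-1}.$$
The first inequality is trivial if $t_r\ge L-1$. Otherwise it follows by conditioning on $P_1,\dots,P_{t_r}$ and applying Lemma 3 to the output set of each basis state.

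Finally, the triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ bounds the success probability by
$$\mathbb E\Big\|\Pi^*\sum_\tau\phi^\tau_r\Big\|^2\le\big(2^L\rho^{(L-r-1)/2}\big)^2.\qquad∎$$

## 3.4 Submodularity

We prove the stronger statement that $f^P$ is a cut function up to an additive constant. The proof uses the standard Möbius expansion associated with coverage functions; see, e.g., [CH12].

**Lemma 6.** *There is an integer $c\ge0$, independent of $P$, such that for the functions (3), $f^P+c$ is the $s$–$t$ cut function of an undirected hypergraph with non-negative integer weights.*

*Proof.* For $T\subseteq N$, let $\chi_T(S)=\mathbf 1[S\cap T=\emptyset]$. For non-empty $T$, the hyperedge $T\cup\{t\}$ has cut function $1-\chi_T$, and the hyperedge $T\cup\{s\}$ has cut function $\mathbf 1[T\not\subseteq S]$.

Let $\mathcal C$ consist of the non-negative integer combinations of these cut functions, plus arbitrary integer constants. This class is closed under addition and under the substitution $S\mapsto N\setminus S$. We show that $f^P\in\mathcal C$.

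*Peeling off the layers.* Let $v_i(S)$ indicate that $S$ does not pass layer $i$. Define $g_{L+1}=0$ and, for $i=L,\dots,1$,
$$g_i(S)=g_{i+1}(S)+v_i(S)\big(F(i-1,|S|)-g_{i+1}(S)\big).$$
Then $g_1=f^P$ and $0\le g_{i+1}\le3^{n+1}W^{L-i-1}$. It suffices to show that $g_i-g_{i+1}\in\mathcal C$ for each $i$.

*Odd layers.* Let $i$ be odd, and write $A=P_i$ and $w=W^{L-i}$. Then
$$g_i-g_{i+1}=3^{n+1}w\,v_i-h\,v_i,\qquad\text{where}\quad h(S)=w\,3^{n-|S|}+g_{i+1}(S).$$
The first term is in $\mathcal C$, because $v_i(S)=\mathbf 1[A\not\subseteq S]$. It remains to show that $hv_i$ is a non-negative integer combination of the $\chi_T$.

By Möbius inversion, $g_{i+1}=\sum_T\gamma_T\chi_T$ with integer coefficients
$$\gamma_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g_{i+1}(N\setminus T'),\qquad|\gamma_T|\le2^n3^{n+1}W^{L-i-1}=\frac w2.$$
Moreover, $3^{n-|S|}=\sum_T2^{|T|}\chi_T(S)$. So $h=\sum_T\alpha_T\chi_T$ with $\alpha_T=w2^{|T|}+\gamma_T>0$.

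We have $1-v_i=\prod_{a\in A}(1-\chi_{\{a\}})$, and $\chi_T(1-v_i)=0$ whenever $T$ meets $A$. Since $\chi_T\chi_{T'}=\chi_{T\cup T'}$, it follows that
$$h\,(1-v_i)=\sum_T(-1)^{|T\cap A|}\,\alpha_{T\setminus A}\,\chi_T.$$
The coefficient of $\chi_T$ in $hv_i$ is therefore $\alpha_T-(-1)^{|T\cap A|}\alpha_{T\setminus A}$. It is zero if $T\cap A=\emptyset$. Otherwise it is at least
$$\alpha_T-\alpha_{T\setminus A}\ge w\big(2^{|T|}-2^{|T\setminus A|}-1\big)\ge0.$$

*Even layers.* The argument above uses only that $g_{i+1}$ is integer-valued and bounded as stated. For even $i$, it applies after the substitution $S\mapsto N\setminus S$.

Thus $f^P+c$ is a cut function for some integer $c$, and $c\ge0$ because $\min f^P=0$. The functions $f^P$ differ only by permutations of $N$, so the same $c$ works for all of them. ∎

## 3.5 Proof of the main result

*Proof of Theorem 1.* Let $\lambda=\log Q$, $r=\lfloor\beta n/\lambda\rfloor$, and $k=\lceil\lambda/\sqrt{2\beta}\,\rceil$. Since $\lambda\to\infty$ and $\lambda=o(n)$,
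$$\rho=2^{-\left(\sqrt{2/\beta}-1-o(1)\right)\lambda},\qquad L-r-1=\big(\sqrt{2\beta}-\beta-o(1)\big)\frac n\lambda,\qquad4^L=2^{o(n)}.$$
Both conditions in (2) hold for large $n$, the first because $1/\sqrt{2\beta}\le1/\sqrt2<3/4$ and the second because $\beta<2$.

By Lemma 6, the functions $f^P+c$ form a layered family of hypergraph cut functions. Since
$$\big(\sqrt{2/\beta}-1\big)\big(\sqrt{2\beta}-\beta\big)=\big(\sqrt2-\sqrt\beta\big)^2,$$
Lemma 5 bounds the success probability of a quantum algorithm, averaged over $P$, by $2^{-((\sqrt2-\sqrt\beta)^2-o(1))n}$. The same bound holds for deterministic algorithms, and hence for randomized ones by averaging over their coins. For some $P$, the success probability is at most this average. ∎

The theorem also gives a bound in terms of the total number of queries.

**Corollary 1.** *Fix $C>1$. A randomized algorithm that minimizes every submodular function with probability $2^{-o(n)}$, using at most $n^{C+o(1)}$ queries in total, needs $(2-o(1))\frac{n}{(C-1)\log n}$ rounds.*

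*Proof.* Let $q=n^{C+o(1)}$ be the query bound. Split each round into batches of at most $Q=\lceil q\log^2n/n\rceil$ queries. This adds at most $q/Q\le n/\log^2n$ rounds, and $\log Q=(C-1+o(1))\log n$. Apply Theorem 1 for each fixed $\beta<2$. ∎

## 3.6 Tightness for the construction

No choice of layer sizes, equal or not, improves the constant 2.

**Proposition 1.** *Let $Q\ge2n$ and $\log Q=o(n)$. For any prescribed layer sizes, the functions (3) can be minimized with probability $1-o(1)$ in $(2+o(1))\,n/\log Q$ rounds of $Q$ queries.*

*Proof.* The value of a set determines its depth. Suppose $P_1,\dots,P_t$ are known and $t<L$. One round makes two kinds of queries.

First, take the set that passes the known layers and contains all remaining elements if $t$ is even, or none of them if $t$ is odd. For each remaining element $e$, query this set with the membership of $e$ flipped. The depth is $t$ exactly when $e\in P_{t+1}$, so these queries identify $P_{t+1}$.

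Second, query $\lfloor Q/2\rfloor$ uniformly random sets that pass the known layers. Let $\ell=\log Q-2\log\log n$, and let $t'\ge t$ be maximal with $|P_{t+1}|+\dots+|P_{t'}|\le\ell$. By a Chernoff bound, $\Omega(\log^2n)$ of the samples have depth at least $t'$, except with probability $n^{-\omega(1)}$.

For $t<i\le t'$, the samples of depth at least $i$ are independent and uniform outside $P_1\cup\dots\cup P_i$. Except with probability $n^{-\omega(1)}$, the elements on which they all agree are exactly those of $P_1\cup\dots\cup P_i$. So these queries identify the layers up to $t'$.

Two consecutive rounds therefore either finish or identify all layers up to $t'+1$, which contain more than $\ell$ new elements. Hence $2n/\ell+2$ rounds suffice. ∎

# References

[ACK19] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

[BBBV97] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5):1510–1523, 1997.

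[BS20] E. Balkanski and Y. Singer. A lower bound for parallel submodular minimization. *STOC*, 2020.

[CCK21] D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474. Conference version in *FOCS*, 2021.

[CGJS22] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022. arXiv:2207.04342.

[CGJS23] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Parallel submodular function minimization. *NeurIPS*, 2023. arXiv:2309.04643.

[CH12] D. Chakrabarty and Z. Huang. Testing coverage functions. *ICALP*, 2012.

[EN26] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[GKNS21] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021. arXiv:2112.01118.

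[Jia21] H. Jiang. Minimizing convex functions with integral minimizers. *SODA*, 2021.
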